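# Prune and Declutter: Parameter-free denoising of unambiguous adaptive samples of manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchet, Dey, Wang and Wang showed how to remove outliers from an adaptive noisy sample when one parameter is supplied. They left open whether the parameter can be dropped for adaptive samples, and whether a manifold assumption can replace uniform sampling. We address both questions for closed smooth manifolds in a Euclidean space of fixed dimension.

We give a polynomial-time algorithm whose only input is the point set. For small $\epsilon$, it turns an $\epsilon$-adaptive noisy sample of a $d$-manifold into a subset at adaptive Hausdorff distance $O(\epsilon)$, unless the same points also sample a conflicting manifold at comparable or higher resolution. We then prove that such a conflict requires $\Omega(\epsilon^{-2d})$ points. Hence the algorithm succeeds on every sample with at most $c\,\epsilon^{-2d}$ points, without any uniformity. This threshold is optimal up to a constant factor, even for spheres. The main tool is a procedure that decides, up to a constant factor in $\epsilon$, whether a point set with outliers is an adaptive sample of any closed manifold, under a slightly relaxed sampling condition.

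## 1 Introduction

A guarantee for a geometric algorithm usually starts from a promise that the data sample some hidden shape well. In the presence of outliers, the algorithm is normally told something about that promise, such as a density threshold or a noise level. This information is hardest to obtain for *adaptive* samples, whose spacing and noise follow the local feature size [AB].

Buchet, Dey, Wang and Wang [BDWW] reduced the information to one integer $k$. Given the right $k$, their algorithm Declutter turns an $\epsilon$-adaptive noisy sample of a compact set into a subset at adaptive Hausdorff distance at most $7\epsilon$. Their second algorithm needs no parameter. Its guarantee, however, is non-adaptive, and requires the sample to be uniform within a constant factor at the target scale and at all coarser scales. They ask for an adaptive guarantee, and ask whether a topological hypothesis, such as being a simply connected closed manifold, could take the place of uniformity.

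Other parameter-free methods exclude outliers. Dey, Dong and Wang [DDW] infer homology from noise-free adaptive samples of a manifold of known dimension. Divol [Div] selects a global scale for random samples on or very near a manifold. Methods for noisier data use side information: radii tied to the feature size in [CL], and calibrated parameters with uniformly distributed outliers in [AL].

**New work.** We consider closed smooth manifolds in $\mathbb R^D$, with $D$ fixed, $\epsilon$ below a constant, and a feature size bounded by the local feature size. Our sampling condition is a slight relaxation of that in [BDWW], with no uniformity. A *ground truth* of a point set is any manifold, with its parameters, for which the condition holds. Its *resolution* is $R=\epsilon^{-d}$. One point set can have several ground truths, a phenomenon discussed in [BGO, BDWW]. We show that, up to constants, this is the only obstacle to parameter-free denoising, and we determine the sample size at which it appears.

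1. *The sampling condition can be tested* (Theorem 3.3). Given $d,k,\epsilon$, a polynomial-time procedure either certifies that there is no ground truth with these parameters, or constructs one with parameters $d,k,O(\epsilon)$.
2. *Unambiguous samples can be denoised* (Theorem 4.2). One algorithm, told nothing about $d,k,\epsilon$ or the feature size, has error $O(\epsilon)$ for every ground truth that conflicts with no ground truth of resolution $\Omega(R)$. When two ground truths conflict, no output attains the bound of Declutter for both.
3. *Ambiguity begins at $\Theta(\epsilon^{-2d})$ points* (Section 5). Conflicting ground truths of an $n$-point set satisfy $RR'=O(n)$. So the algorithm always succeeds when $n\le c\,\epsilon^{-2d}$. For every constant $a$, no algorithm guarantees error $a\epsilon$ once $n\ge C_a\epsilon^{-2d}$, even for spheres.

Appendix B recovers the manifold up to ambient isotopy below the threshold, provided no ball at the sampling scale holds more than $\sqrt n$ points. Appendix C goes beyond the threshold for uniformly random outliers, when $n\le c\,kR^{3/2}$ and $R\ge C\log^2n$.

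**Remark.** The closest predecessors of the first result are the following. Dey, Mehlhorn and Ramos [DMR] justify a planar reconstruction by producing a curve that the input samples well. Fefferman, Mitter and Narayanan [FMN] test for a manifold of prescribed reach and volume in mean squared error. Fefferman et al. [FIKLN] fit a manifold to a set that is flat at one global scale. In our problem the scale is an unknown function, and it must be found together with the set of outliers. Our gluing formula follows [FMN, CC], and our comparison of resolutions is in the spirit of Lepski's method [Lep]. The last step of our algorithm is the greedy step of Declutter with different radii.

## 2 Preliminaries

The input is a set $P\subset\mathbb R^D$ of $n$ points. A *manifold* is a nonempty compact smooth submanifold without boundary, of dimension $1\le d<D$, possibly disconnected. Balls are closed unless stated otherwise. Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $D$ unless indicated. Running times refer to the real RAM.

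**Sampling condition.** The *$k$-distance* $\delta_k(y)$ is the root mean square distance from $y$ to its $k$ nearest points of $P$ [CCM]. It is 1-Lipschitz, nondecreasing in $k$, and at least $\operatorname{dist}(y,P)$. If $B(y,t)$ contains $k$ points of $P$, then $\delta_k(y)\le t$. By Markov's inequality, $B(y,2\delta_k(y))$ contains at least $k/2$ points of $P$.

The local feature size $\operatorname{lfs}(x)$ of a manifold $M$ is the distance from $x\in M$ to the medial axis. A *feature size* is a 1-Lipschitz function $f$ on $M$ with $0<f\le\operatorname{lfs}$. Examples are $\operatorname{lfs}$ itself and the constant function equal to the reach. We extend $f$ to $\mathbb R^D$ by
$$f(y)=\min_{x\in M}\big(f(x)+|x-y|\big).$$
The extension is 1-Lipschitz and satisfies $f(y)\ge\operatorname{dist}(y,M)$. Hence $f(\bar y)\le2f(y)$ for every nearest point $\bar y$ of $y$ in $M$.

Let $\eta\le10^{-3}$ be the constant of the purely geometric Lemma 5.1, and put $\epsilon_1=\eta^4$.

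**Definition 2.1.** A *ground truth* of $P$ is a tuple $G=(M,f,k,\epsilon)$, where $M$ is a manifold with feature size $f$, $1\le k\le n$ and $0<\epsilon\le\epsilon_1$, such that

1. $\delta_k(x)\le\epsilon f(x)$ for all $x\in M$;
2. $\operatorname{dist}(p,M)\le\delta_k(p)+2\epsilon f(p)$ for all $p\in P$.

Its *scale* is the function $\rho=\epsilon f$. Its *resolution* is $R=\epsilon^{-d}$, where $d=\dim M$.

An *$\epsilon$-adaptive noisy sample* in [BDWW] satisfies condition 1, together with $\operatorname{dist}(y,M)\le\delta_k(y)+\epsilon f(\bar y)$ for all $y\in\mathbb R^D$. This implies condition 2, so our denoising guarantees cover such samples. Our lower bound is proved for the original definition.

Applying condition 2 to the point of $P$ nearest to $y$ gives
$$\operatorname{dist}(y,M)\le4\delta_k(y)+2\rho(y)\qquad(y\in\mathbb R^D).\tag{1}$$

Following [BDWW], the *adaptive Hausdorff distance* $H_f(Q,M)$ of a compact set $Q$ is the least $\alpha$ such that $\operatorname{dist}(x,Q)\le\alpha f(x)$ for all $x\in M$, and $|q-\bar q|\le\alpha f(\bar q)$ for all $q\in Q$.

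**Conflicts.** For two ground truths $G,G'$ we write $\sigma=\rho+\rho'$. This function is $2\epsilon_1$-Lipschitz.

**Definition 2.2.** $G$ and $G'$ *conflict* if $|\operatorname{dist}(y,M)-\operatorname{dist}(y,M')|>28\sigma(y)$ for some $y\in\mathbb R^D$.

**Claim 2.3.** If $G$ and $G'$ conflict, no set $Q$ has both $H_f(Q,M)\le7\epsilon$ and $H_{f'}(Q,M')\le7\epsilon'$.

*Proof.* Suppose $H_f(Q,M)\le7\epsilon$. Going through $\bar y$ gives $\operatorname{dist}(y,Q)\le\operatorname{dist}(y,M)+14\rho(y)$. If the point $q\in Q$ nearest to $y$ is closer than $M$, then $f(\bar q)\le2f(q)\le4f(y)$. So $\operatorname{dist}(y,M)\le\operatorname{dist}(y,Q)+28\rho(y)$. The same bounds for $G'$ would exclude a conflict. ∎

**Geometry of manifolds.** We use three standard facts [Fed, GW]. Let $x\in M$ and $r=f(x)$, and let $T_x$ be the affine tangent space.

- **(G1)** $\operatorname{dist}(y,T_x)\le|y-x|^2/(2r)$ for all $y\in M$.
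- **(G2)** For an absolute constant $c_*>0$, the set $M\cap B(x,2c_*r)$ is a smooth graph over a subset of $T_x$ containing $T_x\cap B(x,c_*r)$. The point above $w$ is within $2|w-x|^2/r$ of $w$.
- **(G3)** The nearest point projection $\pi$ onto $M$ is smooth in the open ball of radius $r$ about $x$. The kernel of its differential at $y$ is the normal space at $\pi(y)$.

By (G2), for $t\le r$ and $s>0$, the set $M\cap B(x,t)$ contains $\gtrsim(t/s)^d$ points pairwise more than $s$ apart.

**Lemma 2.4.** Let $G$ be a ground truth, $x\in M$ and $8\rho(x)\le t\le f(x)$. Then $|P\cap B(x,t)|\gtrsim k\,(t/\rho(x))^d$. In particular, $n\ge|P\cap B(x,f(x))|\gtrsim kR$.

*Proof.* Choose $\gtrsim(t/\rho(x))^d$ points of $M\cap B(x,t/2)$ pairwise more than $8\rho(x)$ apart. At each of them $\delta_k\le2\rho(x)$. The balls of radius $4\rho(x)$ about them are disjoint, lie in $B(x,t)$, and contain at least $k/2$ points each. ∎

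## 3 Pruning

A *level* is a triple $(d,k,\epsilon)$ with $1\le d<D$, $1\le k\le n$ and $n^{-2}\le\epsilon\le\epsilon_0$. Here $\epsilon_0\le\epsilon_1$ is a sufficiently small constant power of $1/2$, chosen after all other constants of Sections 3 and 4. By Lemma 2.4, a ground truth with $\epsilon\le\epsilon_0$ automatically has $\epsilon\ge n^{-2}$. In this section we fix a level and write $\delta=\delta_k$ and $h=\sqrt\epsilon$.

Fix a set of $h^{-O(1)}$ linear $d$-spaces that approximates every linear $d$-space within $h$, in the operator norm of orthogonal projectors. A *patch* $(p,r,A)$ consists of a center $p\in P$, a radius $r$ equal to a distance between two distinct points of $P$, and a flat $A\ni p$ parallel to one of these spaces. The radius is a guess for the feature size at $p$.

Let $C_0$ be a large constant. A patch is *valid* if

- **(V1)** $\delta\le C_0\epsilon r$ on a fixed $\epsilon r$-net of $A\cap B(p,2hr)$ containing $p$;
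- **(V2)** $\operatorname{dist}(u,A)\le C_0\big(\delta(u)+\epsilon r+|u-p|^2/r\big)$ for all $u\in P$.

Outliers can form valid patches, so we also require the guesses to be mutually consistent. A patch $(p,r,A)$ is *supported* by a family $\mathcal S$ if

- **(V3)** for every $u\in P$, some $(q,s,A')\in\mathcal S$ has
$$|u-q|\le\delta(u)+C_0\epsilon\,(r+|u-p|)\quad\text{and}\quad s\le C_0\,(r+|u-p|).$$

> **Algorithm 1: Prune$(P,d,k,\epsilon)$**
>
> 1. Let $\mathcal S$ be the set of valid patches.
> 2. While some patch of $\mathcal S$ is not supported by $\mathcal S$, delete it.
> 3. If $\mathcal S$ is empty, reject.
> 4. Define $g(y)=\min_{(p,r,A)\in\mathcal S}(r+|y-p|)$. Call a patch of $\mathcal S$ *tight* if $r\le2C_0\,g(p)$.
> 5. Return $g$ and the set $X$ of centers of tight patches.

There are polynomially many patches, so Prune runs in polynomial time. A family of valid patches that supports all its members never loses a member in step 2. The first lemma extracts such a family from any ground truth.

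**Lemma 3.1.** If $(M,f,k,\epsilon)$ is a ground truth of dimension $d$, then Prune does not reject, and $g\le2f$ on $\mathbb R^D$.

*Proof.* For $x\in M$, let $p_x$ be a nearest point of $P$, so $|p_x-x|\le\epsilon f(x)$. By (G2) and condition 1, some distance $r_x$ between points of $P$ satisfies $f(x)\lesssim r_x\le f(x)$. Choose $A_x\ni p_x$ with direction within $h$ of $T_x$. We check that the patches $(p_x,r_x,A_x)$ are valid and are supported by their own family. The implied constants do not involve $C_0$. Write $r=r_x$.

A point of $A_x\cap B(p_x,2hr)$ is within $O(\epsilon r)$ of $T_x$. By (G2), it is within $O(\epsilon r)$ of a point of $M$ at which $f\lesssim r$. Condition 1 gives (V1).

Let $u\in P$ and $\ell=|u-p_x|$. Then $f(\bar u)\le2f(u)\lesssim r+\ell$, so
$$|u-\bar u|\le\delta(u)+O(\epsilon(r+\ell)).$$
Thus the patch attached to $\bar u$ witnesses (V3). Also $|\bar u-x|\le2|u-x|\lesssim\ell+\epsilon r$, and (G1) gives
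$$\operatorname{dist}(u,A_x)\lesssim|u-\bar u|+(\ell+\epsilon r)^2/r+\epsilon r+h\ell .$$
Since $\epsilon\ell\le h\ell\le\epsilon r+\ell^2/r$, condition (V2) follows.

All these patches survive. Hence $g(y)\le(1+\epsilon)f(x)+|x-y|$ for every $x\in M$. ∎

For the converse we need an adaptive gluing lemma, proved in Appendix A.

**Lemma 3.2.** Let $g$ be positive and 1-Lipschitz on $\mathbb R^D$. Let $X$ be finite and nonempty, with a $d$-flat $A_p\ni p$ for each $p\in X$. Suppose that, for all $p\in X$,

- (a) $\operatorname{dist}(q,A_p)\lesssim\epsilon g(p)+|q-p|^2/g(p)$ for all $q\in X$;
- (b) $\operatorname{dist}(y,X)\lesssim\epsilon g(p)$ for all $y\in A_p\cap B(p,2hg(p))$.

If $\epsilon$ is small enough, there is a $d$-manifold $N$, given as the zero set of an explicit function, such that $\operatorname{dist}(\cdot,N)\lesssim\epsilon g$ on $X$, $\operatorname{dist}(\cdot,X)\lesssim\epsilon g$ on $N$, and $\operatorname{lfs}_N\gtrsim g$ on $N$.

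**Theorem 3.3.** There is a constant $C_1\ge1$ with the following property. If Prune rejects a level $(d,k,\epsilon)$, then $P$ has no ground truth with these parameters. Otherwise its surviving patches determine a $d$-dimensional ground truth $(N,\hat f,k,C_1\epsilon)$ such that, on all of $\mathbb R^D$,
$$\hat f\asymp g\qquad\text{and}\qquad|\operatorname{dist}(\cdot,X)-\operatorname{dist}(\cdot,N)|\lesssim\epsilon g .$$

*Proof.* The first assertion follows from Lemma 3.1. Assume $\mathcal S\ne\emptyset$. A patch $(p,r,A)$ attaining $g(y)$ has $r\le g(p)$, because $g$ is 1-Lipschitz. It is therefore tight, and
$$\operatorname{dist}(y,X)\le g(y)\qquad(y\in\mathbb R^D).\tag{2}$$
For $u\in P$, apply (V3) to a patch attaining $g(u)$. We obtain a patch $(q,s,A')\in\mathcal S$ with
$$|u-q|\le\delta(u)+C_0\epsilon g(u),\qquad s\le C_0g(u).\tag{3}$$

Suppose this patch is not tight. Apply (3) with $q$ in place of $u$, using $\delta(q)\le C_0\epsilon s$ and $g(q)\le s$. This gives a patch of radius less than $s/2$, centered within $2C_0\epsilon s$ of $q$. Repeating, we reach a tight patch centered within $4C_0\epsilon s$ of $q$. Hence
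$$\operatorname{dist}(u,X)\le\delta(u)+O(\epsilon g(u))\qquad(u\in P).\tag{4}$$

For each $p\in X$ choose a tight patch $(p,r,A_p)$. Then $g(p)\le r\le2C_0g(p)$, and (V1) gives $\delta\lesssim\epsilon g$ on $X$. Hypothesis (a) of Lemma 3.2 follows from (V2) and $g(q)\le g(p)+|q-p|$. For $y$ as in (b), condition (V1) gives $\delta(y)\lesssim\epsilon g(p)$. Applying (4) to the point of $P$ nearest to $y$ proves (b).

Let $N$ be the resulting manifold. By (2), every $y$ is within $O(g(y))$ of both $X$ and $N$, so $g\lesssim g(y)$ at its nearest points in these sets. This proves $|\operatorname{dist}(\cdot,X)-\operatorname{dist}(\cdot,N)|\lesssim\epsilon g$.

For a small constant $c$, the function $\hat f=cg$ is a feature size on $N$. Its extension satisfies $cg\le\hat f\le g+2\operatorname{dist}(\cdot,N)\lesssim g$. Condition 1 with $C_1\epsilon$ follows from $\delta\lesssim\epsilon g$ on $X$. Condition 2 follows from (4). Finally, $C_1\epsilon\le\epsilon_1$ by the choice of $\epsilon_0$. ∎

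## 4 Parameter-free decluttering

Prune tells us which levels are possible, but selecting the one of highest resolution is not enough. That level may treat a small feature of the hidden manifold as noise, and retain outliers next to it. We therefore combine all levels. Each proposes points, and a level of higher resolution may veto a proposal.

For an accepted level $\lambda$, denote the output of Prune by $(g_\lambda,X_\lambda)$ and put $\rho_\lambda=\epsilon_\lambda g_\lambda$. The constant $K\ge1$ below depends only on $D$ and is fixed in (5).

> **Algorithm 2: PruneDeclutter$(P)$**
>
> 1. Run Prune on every level whose $\epsilon$ is a power of $1/2$. Order the accepted levels by decreasing $\epsilon^{-d}$, breaking ties arbitrarily. Write $\mu\prec\lambda$ if $\mu$ comes first.
> 2. Call $(p,\lambda)$, with $p\in X_\lambda$, a *candidate of radius* $\rho_\lambda(p)$ if $\operatorname{dist}(p,X_\mu)\le3K(\rho_\lambda(p)+\rho_\mu(p))$ for all $\mu\prec\lambda$.
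> 3. Start with $Q=\emptyset$ and scan the candidates by increasing radius. For a candidate $(p,\lambda)$ of radius $t$, add $p$ to $Q$ if $Q\cap B(p,7Kt)=\emptyset$.
> 4. Return $Q$.

**Definition 4.1.** Put $c_0=(2C_1)^{-D}$. A *rival* of a ground truth $G$ of resolution $R$ is a ground truth of resolution at least $c_0R$ that conflicts with $G$.

**Theorem 4.2.** PruneDeclutter runs in polynomial time for fixed $D$. Its output $Q\subseteq P$ satisfies $H_f(Q,M)=O(\epsilon)$ for every ground truth $(M,f,k,\epsilon)$ of $P$ that has $\epsilon\le\epsilon_0$ and no rival.

By Claim 2.3, the hypothesis on rivals holds whenever some set attains the bound of Declutter for all ground truths of resolution at least $c_0R$. In this sense the algorithm competes, input by input, with any method that knows $R$ and has unlimited time.

**Proof for Theorem 4.2.** There are $O(n\log n)$ levels to try, which gives the running time. Fix $G$ as in the statement. Round $\epsilon$ up to a power of $1/2$, and let $\lambda_0$ be the corresponding level. By Lemma 3.1 it is accepted, and $\rho_{\lambda_0}\le4\rho$.

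For $\mu\preceq\lambda_0$, the ground truth given by Theorem 3.3 has resolution at least $c_0R$. It therefore does not conflict with $G$. The estimates of that theorem now give a constant $K$, independent of $\epsilon_0$, such that
$$|\operatorname{dist}(y,X_\mu)-\operatorname{dist}(y,M)|\le K\big(\rho(y)+\rho_\mu(y)\big)\qquad(\mu\preceq\lambda_0,\ y\in\mathbb R^D).\tag{5}$$
We take $\epsilon_0\le1/(34K)$. The functions $\rho$ and $\rho_\mu$ are $\epsilon_0$-Lipschitz. We first show that the vetoes create no gap, and then that no outlier remains.

**Lemma 4.3.** Let $x\in M$. Once all candidates of radius at most $5\rho(x)$ have been scanned, $\operatorname{dist}(x,Q)\le40K\rho(x)$.

*Proof.* Let $\lambda$ be the first level with $\rho_\lambda(x)\le4\rho(x)$. Then $\lambda\preceq\lambda_0$, and (5) gives $p\in X_\lambda$ with $|p-x|\le5K\rho(x)$. Each $\rho_\mu$ changes by at most $\rho(x)/2$ between $x$ and $p$. In particular $\rho_\lambda(p)\le5\rho(x)$.

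For $\mu\prec\lambda$ we have $\rho_\mu(x)>4\rho(x)$, so $\rho_\mu(p)\ge\frac78\rho_\mu(x)$. By (5),
$$\operatorname{dist}(p,X_\mu)\le6K\rho(x)+K\rho_\mu(x)\le\tfrac52K\rho_\mu(x)\le3K\rho_\mu(p).$$
Thus $(p,\lambda)$ is a candidate. After it is scanned, $Q$ has a point within $35K\rho(x)$ of $p$. ∎

**Lemma 4.4.** Every $p\in Q$ satisfies $|p-\bar p|\le478K\rho(\bar p)$.

*Proof.* Suppose $p$ was added through the candidate $(p,\lambda)$ of radius $t$. If $\lambda\preceq\lambda_0$, then (5) gives $|p-\bar p|\le K(\rho(p)+t)$. Otherwise step 2 and (5) give
$$|p-\bar p|\le\operatorname{dist}(p,X_{\lambda_0})+5K\rho(p)\le3Kt+17K\rho(p).$$
Since $\rho(p)\le\rho(\bar p)+\epsilon_0|p-\bar p|$, in both cases
$$|p-\bar p|\le6Kt+34K\rho(\bar p).$$

Suppose $t>74\rho(\bar p)$. By Lemma 4.3, when the candidate was scanned, $Q$ already had a point within $6Kt+74K\rho(\bar p)<7Kt$ of $p$. Then $p$ would not have been added. So $t\le74\rho(\bar p)$, and the bound follows. ∎

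**Putting everything together.** Lemmas 4.3 and 4.4 give $H_f(Q,M)\le478K\epsilon$. ∎

## 5 The threshold for ambiguity

We now bound the number of points needed to create a conflict. The absence of a boundary is essential here: if one manifold follows another as a single sheet somewhere, it cannot simply end.

**Lemma 5.1.** The following holds for a sufficiently small constant $\eta\le\min(10^{-3},c_*/4)$. Let $M,M'$ be manifolds with feature sizes $f,f'$, let $x'\in M'$, and let $0<m\le2\min(f(x'),f'(x'))$. Suppose every point of $(M\cup M')\cap B(x',\eta m)$ is within $100\eta^2m$ of both manifolds. Then:

- $\dim M=\dim M'$;
- the projection $\pi$ onto $M$, restricted to $M'$, is a local diffeomorphism at $x'$;
- no other point of $M'\cap B(x',\eta m)$ projects to $\pi(x')$.

*Proof.* In this proof the implied constants do not depend on $\eta$. Let $z\in M$ be nearest to $x'$. Then $|z-x'|\le100\eta^2m$ and $f(z)\ge m/3$, so $\pi$ is smooth on $B(x',\eta m)$ by (G3).

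Take $w\in T_zM$ with $|w-z|\le\eta m/2$. By (G2), it is within $O(\eta^2m)$ of $M\cap B(x',\eta m)$. By the hypothesis and (G1), it is then within $O(\eta^2m)$ of $T_{x'}M'$. The same argument applies with the tangent spaces exchanged. So every direction in either space makes an angle $O(\eta)$ with the other. This proves the first assertion, and (G3) gives the second.

A chord from $x'$ to another point with projection $z$ is normal to $T_zM$. If that point lies in $M'\cap B(x',\eta m)$, then by (G1) the chord makes an angle $O(\eta)$ with $T_{x'}M'$. These two statements are incompatible. ∎

Let $G,G'$ be ground truths with $k\le k'$. Since $\delta_k\le\delta_{k'}$, inequality (1) gives
$$\operatorname{dist}(w,M)\le4\sigma(w)\qquad(w\in M').\tag{6}$$
Suppose they conflict at $y$, and let $x$ be a point of $M\cup M'$ nearest to $y$. Then $|x-y|\le\min(f(y),f'(y))$, so $\sigma(x)\le2\sigma(y)$. Thus $x$ is more than $14\sigma(x)$ from the other manifold. By (6),
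$$x\in M\qquad\text{and}\qquad\operatorname{dist}(x,M')>14\sigma(x).\tag{7}$$

The next lemma says that if $M'$ misses $x$ but leaves no large hole near it, then $M'$ has many small features. Each of them consumes sample points.

**Lemma 5.2.** Let $k\le k'$, let $x$ satisfy (7), and put $r=f(x)$ and $d=\dim M$. Suppose $0<t\le\eta^2r$ and
$$\operatorname{dist}(y,M')\le t+10\sigma(y)\qquad\text{for all }y\in M\cap B(x,r/2).\tag{8}$$
Then $n\gtrsim k'R'(r/t)^d$.

*Proof.* Comparing (7) and (8) gives $\sigma(x)<t$. Hence $\sigma\le2\eta^2r$ and $\rho\le2t$ on $B(x,r)$. We claim that
$$f'(x')<t/\eta^2\qquad\text{for all }x'\in M'\cap B(x,\eta r).\tag{9}$$

Suppose $x'$ violates (9), and put $m=\min(r,f'(x'))$, so that $t\le\eta^2m$. Both $\rho(x')$ and $\rho'(x')$ are at most $2\eta^2m$. Therefore $\sigma\le5\eta^2m$ on $B(x',\eta m)$. By (6) and (8), Lemma 5.1 applies at $x'$.

Let $V\subset M$ be the part of the graph in (G2) above the open disc of radius $2\eta r$ about $x$. It is connected and lies in $B(x,4\eta r)$. It contains $x$, and by (6) it contains $z=\pi(x')$. Put
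$$W=\{w\in M'\cap B(x,r/2):\ \pi(w)\in V\}.$$
By (6), $W\subset B(x,r/4)$. So $W$ is open in $M'$, and $\pi:W\to V$ is a proper smooth map between boundaryless manifolds of equal dimension.

If $w\in W$ projects to $z$, then $|w-x'|\le4\sigma(w)+4\sigma(x')$, whence $|w-x'|\le16\sigma(x')\le\eta m$. By Lemma 5.1, $z$ is a regular value with exactly one preimage. The map therefore has degree 1 modulo 2, and is surjective.

Take $w\in W$ with $\pi(w)=x$. By (6), $|w-x|\le4\sigma(w)$, so $|w-x|\le8\sigma(x)$. This contradicts (7) and proves (9).

Now let $y\in M\cap B(x,\eta r/2)$, and let $y'\in M'$ be nearest to $y$. By (8), $|y-y'|\le21\eta^2r$, so (9) applies to $y'$. Then $\sigma(y')\le3t$, and (8) with the Lipschitz bound for $\sigma$ gives $|y-y'|\le62t$. Consequently
$$B(y',f'(y'))\subset B(y,2t/\eta^2).$$
By Lemma 2.4, this ball contains $\gtrsim k'R'$ points of $P$. We can choose $\gtrsim(r/t)^d$ points $y$ for which the larger balls are disjoint. ∎

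**Theorem 5.3.** If two ground truths of $P$ conflict, then $\min(k,k')\,RR'\lesssim n$.

*Proof.* Assume $k\le k'$. Take $x$ as in (7), and put $r=f(x)$ and $d=\dim M$. For a large constant $L$, let
$$s=L\rho(x)(k'/k)^{1/d}.$$
If $4s>\eta^2r$, then $kR\lesssim k'$. Since $k'R'\lesssim n$ by Lemma 2.4, we are done.

Otherwise Lemma 2.4 shows that $B(y,s)$ contains at least $k'$ points for every $y\in M\cap B(x,r/2)$. So $\delta_{k'}(y)\le s$, and (1) for $G'$ gives (8) with $t=4s$. Lemma 5.2 yields $n\gtrsim k'R'(r/s)^d\asymp kRR'$. ∎

A rival has $R'\ge c_0R$, so its existence forces $n\gtrsim R^2$. Theorem 4.2 therefore gives the following.

**Theorem 5.4.** There is a constant $c>0$ such that, if $P$ has a $d$-dimensional ground truth $(M,f,k,\epsilon)$ with $\epsilon\le\epsilon_0$ and $n\le c\,\epsilon^{-2d}$, then PruneDeclutter returns $Q\subseteq P$ with $H_f(Q,M)=O(\epsilon)$.

**Optimality.** The order $\epsilon^{-2d}$ cannot be increased, even if $\epsilon$, the dimension and the topological type are known.

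**Theorem 5.5.** For every $1\le d<D$ and $a\ge1$ there is $C_a$ with the following property. For all sufficiently small $\epsilon$ and all $n\ge C_a\epsilon^{-2d}$, some $n$-point set is an $\epsilon$-adaptive noisy sample, in the sense of [BDWW] with $f=\operatorname{lfs}$, of two smooth $d$-spheres, and no set is within adaptive Hausdorff distance $a\epsilon$ of both.

*Proof.* Constants in this proof may depend on $a$. Let $M'$ be the unit sphere of $\mathbb R^{d+1}\subseteq\mathbb R^D$, so $\operatorname{lfs}_{M'}=1$. Fix $e\in M'$ and a smooth function $\phi:\mathbb R\to[0,1]$ that equals 1 near 0 and vanishes outside $(-1,1)$. Put
$$\Phi(u)=\big(1+4a\epsilon\,\phi(4|u-e|/\epsilon)\big)u,\qquad M=\Phi(M').$$
Thus $M$ is a sphere with a thin finger of height $4a\epsilon$.

The map $\Phi$ is $O(1)$-Lipschitz and has second derivatives $O(1/\epsilon)$. It does not decrease distances, since its inverse is the projection onto the unit ball. By Taylor's formula, $\operatorname{dist}(y,T_xM)\lesssim|y-x|^2/\epsilon$ for $x,y\in M$. Claim A.1 gives $\operatorname{lfs}_M\gtrsim\epsilon$.

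Let $Z$ be the image under $\Phi$ of a maximal $c\epsilon^2$-separated subset of $M'$. For small $c$, we have $\operatorname{dist}(x,Z)\le\epsilon\operatorname{lfs}_M(x)$ on $M$. Moreover $|Z|=O(\epsilon^{-2d})$, and at most $j$ points of $Z$ lie off $M'$, for some $1\le j=O(\epsilon^{-d})$.

Put $k'=\lceil4aj\rceil$ and $E=\{u\in M':|u-e|\ge\epsilon/4\}\subset M\cap M'$. Take a maximal $\epsilon/4$-separated subset of $E$, and place $k'$ distinct points of $E$ within $\epsilon/4$ of each of its members. Together with $Z$, these are $O(\epsilon^{-2d})$ points. Add arbitrary points of $E$ to obtain a set $P$ of size $n$.

Since $Z\subset P\subset M$, both sampling conditions hold for $M$ with $k=1$. For $M'$ we have $\delta_{k'}\le\epsilon$ on $M'$ by construction. A root mean square is at least the mean, so for every $y$,
$$\delta_{k'}(y)\ge\operatorname{dist}(y,M')-4a\epsilon j/k'\ge\operatorname{dist}(y,M')-\epsilon .$$
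Hence both conditions also hold for $M'$.

The origin lies on the medial axis of $M$, so $\operatorname{lfs}_M(\Phi(e))\le2$. A set within adaptive distance $a\epsilon$ of $M$ has a point within $2a\epsilon$ of $\Phi(e)$. That point is at least $2a\epsilon$ from $M'$. ∎

## 6 Discussions

For closed manifolds, uniformity can be dropped entirely up to order $\epsilon^{-2d}$ points, the square of the order needed to sample a sphere. Beyond that size, even knowing that the ground truth is a sphere does not suffice in the worst case. Theorem 4.2 still covers every input without a rival.

Our results do not subsume those of [BDWW], which hold for arbitrary compact sets in metric spaces. The degree argument needs a manifold without boundary, and it is unclear what should replace it for stratified spaces. We have not optimized the constants, and the exponent of the running time grows with $D$. A practical version of Prune remains to be found.

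## A Missing details from Section 3

We use a local form of Federer's criterion for positive reach.

**Claim A.1.** Let $g$ be positive and 1-Lipschitz on a manifold $N$. If $\operatorname{dist}(y,T_x)\le|y-x|^2/(2g(x))$ for all $x,y\in N$, then $\operatorname{lfs}_N\ge g/3$.

*Proof.* Let $w$ have distinct nearest points $y,z\in N$. Then
$$|y-z|^2=2\langle y-z,w-z\rangle\le2|w-z|\operatorname{dist}(y,T_z),$$
so $g(z)\le|w-z|$. For any $x\in N$ we have $|w-z|\le|w-x|$, and hence $g(x)\le g(z)+|x-z|\le3|x-w|$. ∎

**Proof of Lemma 3.2.** Put $s_p=hg(p)$, and let $\Pi_p$ be the orthogonal projector onto the normal space of $A_p$. Let $p,q\in X$ with $|p-q|\le8s_p$. By (b) at $q$ and (a) at $p$, the disc $A_q\cap B(q,s_q)$ lies within $O(hs_p)$ of $A_p$. Since $s_q\asymp s_p$,
$$\|\Pi_q-\Pi_p\|\lesssim h,\qquad|\Pi_p(q-p)|\lesssim hs_p.\tag{10}$$

*Construction.* Choose a maximal $Y\subseteq X$ whose distinct points satisfy $|p-q|\ge\min(s_p,s_q)$. Let $U$ be the union of the open balls of radius $2s_p$ about the points $p\in X$. Take a smooth $\theta\ge0$ equal to 1 on $[0,4]$ and to 0 on $[5,\infty)$.

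The functions $\theta(|y-q|/s_q)$, $q\in Y$, have sum at least 1 on $U$. Their supports have bounded overlap, by separation and the Lipschitz property of $g$. Normalizing gives a partition of unity $(w_q)$ on $U$ with $|\nabla^iw_q|\lesssim s_q^{-i}$ for $i\le2$.

Let $\Pi(y)$ be the spectral projector of $\sum_qw_q(y)\Pi_q$ for the eigenvalues above $1/2$. Define
$$F(y)=\sum_{q\in Y}w_q(y)\,\Pi_q(y-q),\qquad N=\{y\in U:\Pi(y)F(y)=0\}.$$

*Local graphs.* Fix $p\in X$. Write $y=p+s_p(u,v)$, with $u$ parallel and $v$ normal to $A_p$, and consider the ball $|(u,v)|<2$. Every $q$ contributing on this ball satisfies (10). As the weights sum to 1, we get
$$F/s_p=v+O(h),\qquad\Pi=\Pi_p+O(h)$$
in the $C^2$ norm in these coordinates.

The projector $\Pi_p$ is injective on the range of $\Pi(y)$. So in this ball $N$ is the zero set of $\Pi_p\Pi F/s_p=v+E(u,v)$, where $\|E\|_{C^2}\lesssim h$. Every zero has $|v|\lesssim h$. For $|u|<3/2$, the map $v\mapsto-E(u,v)$ is a contraction of the unit ball, so there is exactly one zero $v=\varphi(u)$. By the implicit function theorem, $\varphi$ is smooth and $\|\varphi\|_{C^2}\lesssim h$. In particular $\operatorname{dist}(p,N)\lesssim hs_p=\epsilon g(p)$.

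Each $x\in N$ is within $O(hs_p)$ of $A_p\cap B(p,2s_p)$ for some $p$. By (b), $\operatorname{dist}(x,X)\lesssim\epsilon g(x)$. Hence $N$ lies in the compact set $\bigcup_{p\in X}B(p,s_p/2)\subset U$. It is therefore compact, and the local graphs show that it is a $d$-manifold without boundary.

*Feature size.* Let $x,y\in N$ and $\ell=|x-y|$. Choose $p,q\in X$ nearest to $x,y$ respectively.

If $\ell\le s_p/2$, both points lie on the graph at $p$. In the original units its second derivatives are $O(h/s_p)=O(1/g(x))$. So $\operatorname{dist}(y,T_x)\lesssim\ell^2/g(x)$.

If $\ell>s_p/2$, then $\epsilon g(x)\lesssim h\ell\lesssim\ell^2/g(x)$, and $|x-p|+|y-q|\lesssim h\ell$. The angle between $T_x$ and $A_p$ is $O(h)$. By (a),
$$\operatorname{dist}(y,T_x)\lesssim\operatorname{dist}(q,A_p)+h\ell\lesssim\ell^2/g(x).$$
Claim A.1, applied to a small multiple of $g$, completes the proof. ∎

## B Application to manifold reconstruction

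Call a ground truth *uncrowded* if $|P\cap B(p,\rho(p))|\le\sqrt n$ for all $p\in P$.

This covers the uniform adaptive samples of [BDWW], which also satisfy $\delta_k(p)\ge\epsilon f(\bar p)/u$ on $P$ for a constant $u$, provided $n\le c_uR^2$. Indeed, their conditions give $\rho(p)\le(2u+1)\delta_k(p)$. A covering argument then bounds the count by $O_u(k)$, which is $O_u(n/R)$ by Lemma 2.4.

To reconstruct, take the first accepted level $\lambda$, in the order of Algorithm 2, such that $|P\cap B(p,\rho_\lambda(p)/4)|\le\sqrt n$ for all $p\in P$. Output its manifold from Theorem 3.3.

**Theorem B.1.** There is a constant $c>0$ such that, if $G$ is an uncrowded ground truth with $\epsilon\le\epsilon_0$ and $n\le cR^2$, then the output is ambient isotopic to $M$.

*Proof.* The level $\lambda_0$ of Section 4 passes the test. So the output ground truth $G'$ has $R'\ge c_0R$. Thus $R,R'\ge L\sqrt n$, where $L=c_0/\sqrt c$ is as large as we wish. By Theorem 5.3, $G$ and $G'$ do not conflict. By covering, every ball $B(y,\rho(y))$ or $B(y,\rho'(y))$ contains $O(\sqrt n)$ points of $P$.

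For $x\in M$, put $t=\min(\rho'(x),f(x))$. Either $t<8\epsilon f(x)$, or Lemma 2.4 gives $R\,(t/f(x))^d\lesssim\sqrt n$. In both cases $t\lesssim L^{-1/D}f(x)$, so $t=\rho'(x)$. Hence $\sigma\le\gamma f$ on $M$, where $\gamma=O(L^{-1/D})$. Symmetrically, $\sigma\le\gamma f'$ on $M'$.

If $x'\in M'$ is nearest to $x\in M$, then $|x-x'|\le28\sigma(x)$. So $\sigma(x)\le2\sigma(x')\le2\gamma f'(x')\le4\gamma f'(x)$. By symmetry,
$$\sigma\le4\gamma\min(f,f')\qquad\text{on }M\cup M'.$$

For large $L$, Lemma 5.1 now applies at every $x'\in M'$, with $m=\min(f(x'),f'(x'))$. A point of $M'$ with the same projection as $x'$ is within $O(\sigma(x'))$ of $x'$, hence in $B(x',\eta m)$. So $\pi:M'\to M$ is an injective local diffeomorphism, and its image is a union of components of $M$.

Each $x\in M$ is within $56\sigma(x)$ of this image. By (G2), the image meets the component of $x$. Thus $\pi$ is a diffeomorphism. For $s\in[0,1]$, the map $x'\mapsto(1-s)x'+s\pi(x')$ is an embedding, because its composition with $\pi$ is $\pi|_{M'}$. The isotopy extension theorem finishes the proof. ∎

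## C Random outliers

The outliers in Theorem 5.5 are arranged to imitate a manifold. Random outliers are unlikely to do so, and this permits much larger samples when $k$ is large. Recall that $n\gtrsim kR$ always holds.

**Theorem C.1.** There are constants $c,C>0$ with the following property. Let $n\ge2$, and let $Z$ consist of a fixed number, at most $n$, of independent uniform points in a cube. With probability at least $1-1/n$, the following holds for every $n$-point set $P\supseteq Z$ and every ground truth $G$ of $P$. If $\operatorname{dist}(p,M)\le\rho(p)$ on $P\setminus Z$, and
$$R\ge C\log^2n,\qquad n\le c\,kR^{3/2},$$
then $G$ has no rival. In particular, Theorem 4.2 applies if $\epsilon\le\epsilon_0$.

*Proof.* Let $\nu$ be the uniform distribution on the cube. Consider all balls, and all intersections of a ball with a tubular neighborhood of a flat. This class has bounded VC dimension. The relative deviation inequalities of Vapnik and Chervonenkis (see [BBL]) give the following with probability at least $1-1/n$: for every set $E$ in the class, each of $|Z\cap E|$ and $|Z|\nu(E)$ is at most twice the other plus $O(\log n)$. Assume this event.

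Let $G'$ be a rival. If $k\le k'$, Theorem 5.3 gives $n\gtrsim kR^2$, which is false for small $c$. So $k'<k$, and (7) with the roles exchanged provides a point $x\in M'$. Put $r=f'(x)$ and $t=\sqrt{\epsilon'}\,r\le\eta^2r$.

The conclusion of Lemma 5.2 would read $n\gtrsim kR\sqrt{R'}$, which is also false for small $c$. Hence some $y\in M'\cap B(x,r/2)$ has $\operatorname{dist}(y,M)>t+10\sigma(y)$. All points of $P$ in $B=B(y,t/2)$ then belong to $Z$. By Lemma 2.4, their number $m$ satisfies $m\gtrsim k'\sqrt{R'}$.

By (G2) and condition 1, one of these points is within $t/4$ of $y$, and two of them are $\gtrsim t$ apart. So $B$ meets the cube in volume $\gtrsim t^D$. Let $S$ be the set of points of $B$ within $\tau t$ of $T_yM'$. Its volume is $O(\tau t^D)$. Fix the constant $\tau$ so that $\nu(S)\le\nu(B)/16$.

For $p\in P\cap(B\setminus S)$, fact (G1) and condition 2 give
$$\delta_{k'}(p)\ge\tau t-O(\sqrt{\epsilon'}\,t)>\tau t/2,$$
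since $R'$ is large when $C$ is. A set of diameter at most $\tau t/2$ therefore contains fewer than $k'$ such points. There are $O(\tau^{-D}k')$ of them in total, which is at most $m/2$ for large $C$. Consequently
$$\frac m2\le|Z\cap S|\le\frac{|Z|\nu(B)}8+O(\log n)\le\frac m4+O(\log n).$$
This gives $\sqrt R\lesssim m\lesssim\log n$, a contradiction for large $C$. ∎
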